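\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{typearea}
\usepackage{amsmath, amssymb, amsthm, dsfont}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}_0}
\newcommand{\ind}{\mathds{1}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\conv}{\operatorname{conv}}

\title{A plug-in principle for empirical Orlicz norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Orlicz norms cannot be estimated at any uniform rate.
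We show that their empirical versions can nevertheless be used in place of the true ones.
Suppose that a statistic of an iid sample exceeds the Orlicz norm with probability at most $\alpha$, whatever the distribution.
Then it exceeds the empirical Orlicz norm of the same sample with probability at most $200\alpha$.
This holds for every statistic, sample size and Orlicz function, and without any moment assumption.
It extends to every quasi-convex functional on every sample space.
A consistent modification of the empirical norm lowers the factor $200$ to any number above $(1-1/n)^{1-n}\approx e$, and no estimator achieves less than this value.
We also cover the sub-Gaussian variance proxy and regression residuals, and calibrate the D\"umbgen--Spokoiny multiscale test for arbitrary iid noise.
\end{abstract}

\section{Motivation}

Let $\psi:[0,\infty)\to[0,\infty)$ be an Orlicz function, that is, convex, increasing and unbounded with $\psi(0)=0$.
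For a random variable $X\sim P$ in a separable Banach space, write
\begin{align*}
    \sigma_\psi(P)=\|X\|_\psi=\inf\left\{\sigma>0\,\Big|\,\E\psi\left(\tfrac{|X|}{\sigma}\right)\leq 1\right\}.
\end{align*}
The main examples are the $L_p$ norms and the sub-Weibull norms, for which $\psi_\gamma(x)=\exp(x^\gamma)-1$ with $\gamma\geq 1$.
Let $\X=(X_1,\ldots,X_n)$, and let $\PP_Q$ and $\E_Q$ refer to iid sampling from $Q$.
Many finite-sample results can be written as
\begin{align}
    \PP_Q\big(T(\X)>\sigma_\psi(Q)\big)\leq\alpha\qquad\text{for all } Q, \label{eqn:oracle}
\end{align}
where $T$ is a suitably normalized contrast, quadratic form, or scan statistic.
Such bounds prescribe critical values and tuning parameters, but only in terms of the unknown norm.

With such applications in mind, \citet{Mies2025} studied the empirical Orlicz norm
\begin{align*}
    \widehat\sigma_\psi=\sigma_\psi(P_{\X}),\qquad\text{where } P_x=\frac1n\sum_{i=1}^n\delta_{x_i}.
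\end{align*}
He proved that it is strongly consistent, and that neither this nor any other estimator has a uniform rate over the distributions of norm at most one.
\citet{Liu2026} found the same obstruction for the sub-Gaussian variance proxy, and obtained rates under restrictions on the tail.
These results rule out the usual justification of a plug-in rule, which adds the probability of underestimating the norm to $\alpha$.
For every $n$, that probability can be arbitrarily close to one, even if the estimator is multiplied by a large constant.

We show that the plug-in rule is valid regardless. The bound \eqref{eqn:oracle} implies
\begin{align}
    \PP_P\big(T(\X)>\widehat\sigma_\psi\big)\leq 200\,\alpha\qquad\text{for all } P. \label{eqn:plugin}
\end{align}
Nothing needs to be known about $T$ or about the proof of \eqref{eqn:oracle}.
The estimator is not inflated, the sample is not split, and $\sigma_\psi(P)$ may be infinite.
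As there is no additive error, exponential bounds keep their exponents.
We also determine the smallest factor that can be approached by any estimator in place of $\widehat\sigma_\psi$.
It is $(1-1/n)^{1-n}$, which increases to $e$.

The data-driven bounds known to us treat one class of statistics at a time.
Self-normalized inequalities concern sums and martingales \citep{Efron1969,delaPena2009}, and empirical Bernstein inequalities typically need a known range \citep{Maurer2009}.
Another route is to condition on the order statistics and prove the required inequality anew for random permutations, as \citet{Barber2024} and \citet{Lee2026} do for weighted sums of bounded variables.
Closest in spirit is the work of \citet{Vovk2025}, who converts arbitrary iid-valid predictors into conformal ones and also meets a factor $e$.
We are not aware of an earlier result of the form \eqref{eqn:plugin}, even for $\psi(x)=x^2$.

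\section{Plug-in principle}

Only one property of the Orlicz norm is needed.
Let $\cX$ be a measurable space with measurable singletons, and let $\cP$ be the set of finitely supported distributions on $\cX$.
A functional $\theta:\cP\to\R$ is \textit{quasi-convex} if
\begin{align*}
    \theta\big((1-w)Q+wQ'\big)\leq\max\{\theta(Q),\theta(Q')\},\qquad w\in[0,1].
\end{align*}
Every Orlicz norm is quasi-convex, because for $s>0$ the condition $\sigma_\psi(Q)\leq s$ is the linear constraint $\E_Q\psi(|X_1|/s)\leq1$.
Suprema of quasi-convex functionals are again quasi-convex.
This covers the moment norm $\sup_{p\geq1}\|X\|_{L_p}/\sqrt p$, the sub-Gaussian norm $\sup_{|v|=1}\|\langle X,v\rangle\|_{\psi_2}$ of a random vector, and the operator norm of $\E XX^T$.

We call $f:\cX^n\times\R\to[0,\infty]$ a \textit{monotone loss} if it is nonincreasing in its last argument.
Functions under an expectation are assumed to be measurable throughout.

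\begin{theorem}[Plug-in principle]\label{thm:main}
    For every $n\geq1$, every quasi-convex $\theta$, and every monotone loss $f$,
    \begin{align*}
        \sup_P\;\E_P f\big(\X,\theta(P_\X)\big)\;\leq\;200\,\sup_{Q\in\cP}\E_Q f\big(\X,\theta(Q)\big),
    \end{align*}
    where $P$ ranges over all distributions on $\cX$.
\end{theorem}

The choice $f(x,s)=\ind(T(x)>s)$ gives \eqref{eqn:plugin}, and other choices transfer bounds on moments or exponential moments.
Randomness that is independent of the sample, such as a random design, may be integrated into $f$.
By integrating out random signs, one sees that \eqref{eqn:oracle} for symmetric $Q$ implies \eqref{eqn:plugin} for symmetric $P$.

The proof does not compare $\theta(P_\X)$ with $\theta(P)$.
From a distribution under which the plug-in rule fails, it constructs another distribution under which the original inequality fails almost as often.
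Independence is essential.
Let $T$ be very large on the permutations of $n$ fixed distinct points, and zero elsewhere.
Then \eqref{eqn:oracle} holds with $\alpha=n!/n^n$, while $T>\widehat\sigma_\psi$ for a random permutation of these points.
So \eqref{eqn:plugin} holds neither for exchangeable data nor conditionally on the order statistics.

Note that $T$ must not depend on $Q$.
An inequality for centered random variables is therefore covered if its statistic is invariant under a common shift of the data.
No confidence interval for the mean results, in agreement with \citet{Bahadur1956}; see \citet{Hammouda2026} for what that problem requires.

\begin{example}[Quadratic forms]
    Let $A\neq0$ be a symmetric $n\times n$ matrix with zero trace and zero row sums.
    Then $\X^TA\X$ is shift invariant, and it has mean zero if the variance is finite.
    The Hanson--Wright inequality \citep{Rudelson2013} provides a universal $C$ such that \eqref{eqn:oracle} holds with $\psi=\psi_2$, $\alpha=2e^{-t}$, and
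    $T(x)^2=|x^TAx|/\{C(\|A\|_F\sqrt t+\|A\|_{\mathrm{op}}t)\}$.
    Hence every real iid sample, for instance from the Cauchy distribution, satisfies
    \begin{align*}
        \PP\left(|\X^TA\X|>C\,\widehat\sigma_{\psi_2}^2\big(\|A\|_F\sqrt t+\|A\|_{\mathrm{op}}t\big)\right)\leq400\,e^{-t},\qquad t>0.
    \end{align*}
\end{example}

If $s$ is the input of an algorithm, its failure event need not be monotone in $s$.
The guarantee then only says that each fixed input $s\geq\sigma_\psi(Q)$ works with high probability.
This is still enough, provided that the estimator is rounded.
Let $\widehat\sigma^{\,*}_\psi$ be the smallest element of $\{0\}\cup\{2^k:k\in\mathbb Z\}$ that is at least $\widehat\sigma_\psi$.

\begin{theorem}[Arbitrary losses]\label{thm:dyadic}
    Let $f:\cX^n\times[0,\infty)\to[0,\infty]$ satisfy $\E_Qf(\X,s)\leq\alpha$ whenever $Q\in\cP$ and $s\geq\sigma_\psi(Q)$.
    Then
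    \begin{align*}
        \E_Pf\big(\X,\widehat\sigma^{\,*}_\psi\big)\leq820\,\alpha\qquad\text{for all } P.
    \end{align*}
\end{theorem}

In contrast to a union bound over the grid, this needs no prior range for the norm, and the factor does not grow with the number of scales.

\section{Optimal factor}

The factor $200$ is not optimal.
To find the exact cost of not knowing the norm, we allow other estimators.
For $t>0$, define
\begin{align*}
    \widehat\sigma_{\psi,t}=\inf\left\{\sigma>0\,\Bigg|\,\frac1n\sum_{i=1}^n\psi\left(\tfrac{|X_i|}{\sigma}\right)+\sqrt{\frac{2t}{n}\max_{i}\psi\left(\tfrac{|X_i|}{\sigma}\right)}\leq1\right\}.
\end{align*}
The constraint is monotone in $\sigma$, so this is as easy to compute as $\widehat\sigma_\psi$.
For $n\geq2$, let $e_n=(1-1/n)^{1-n}$.

\begin{theorem}[Upper bound]\label{thm:upper}
    For $n\geq2$, $t>0$, and every monotone loss $f$,
    \begin{align*}
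        \sup_P\;\E_Pf\big(\X,\widehat\sigma_{\psi,t}\big)\;\leq\;\frac{e_n}{1-e^{-t}}\,\sup_{Q\in\cP}\E_Qf\big(\X,\sigma_\psi(Q)\big).
    \end{align*}
    The factor is at most $e$ if $t\geq\log(2n)$.
    For fixed $t$ and $\sigma_\psi(P)<\infty$, we have $\widehat\sigma_{\psi,t}\to\sigma_\psi(P)$ almost surely.
\end{theorem}

\begin{example}[Sub-Weibull norms]
    For $\psi=\psi_\gamma$ and large $n$, the correction is small for every data set.
    Suppose that $\widehat\sigma_{\psi_\gamma}>0$.
    The numbers $Z_i=\exp(|X_i|^\gamma/\widehat\sigma_{\psi_\gamma}^\gamma)$ have average $2$ and are at most $n+1$.
    For $\eta\in(0,1)$, the numbers $Z_i^{1-\eta}-1$ therefore have average at most $2^{1-\eta}-1\leq1-\eta$, and they are at most $n^{1-\eta}$.
    This shows that
    \begin{align*}
        \widehat\sigma_{\psi_\gamma}\leq\widehat\sigma_{\psi_\gamma,t}\leq(1-\eta)^{-1/\gamma}\,\widehat\sigma_{\psi_\gamma}\qquad\text{if } 2t\leq\eta^2n^\eta.
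    \end{align*}
    For $n\geq100$ and $t=\log(2n)$, we may take $\eta=3\log\log n/\log n$.
    Thus, after multiplication by a deterministic factor $1+o(1)$, the empirical norm satisfies \eqref{eqn:plugin} with $e\alpha$ in place of $200\alpha$.
\end{example}

No estimator improves on $e_n$, however conservative it is.

\begin{theorem}[Lower bound]\label{thm:lower}
    Let $n\geq2$ and $K<e_n$.
    For every Orlicz function $\psi$ and every estimator $\widetilde\sigma:\R^n\to[0,\infty)$, there is a statistic $T$ such that
    \begin{align*}
        \sup_P\;\PP_P\big(T>\widetilde\sigma\big)\;>\;K\,\sup_Q\;\PP_Q\big(T>\sigma_\psi(Q)\big).
    \end{align*}
\end{theorem}

Hence the infimum of the attainable factors is $e_n$, for every $n\geq 2$ and every $\psi$.
For the unmodified estimator, we only know that the best universal constant in Theorem \ref{thm:main} lies between $e$ and $200$.
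Whether it equals $e$ remains open.

\section{Centered norms and regression}

Sharp constants in sub-Gaussian inequalities are expressed by the variance proxy $\xi(Q)^2$, where for a real random variable $X\sim Q$,
\begin{align*}
    \xi(Q)=\inf\left\{s\geq0\,\Big|\,\E e^{\lambda(X-\E X)}\leq e^{\lambda^2s^2/2}\text{ for all }\lambda\in\R\right\}.
\end{align*}
Centering destroys quasi-convexity, since $\xi$ vanishes on point masses.
A correction similar to Bessel's restores the plug-in principle.

\begin{theorem}[Centered norms]\label{thm:centered}
    Let $\cX=\R$ and $n>16$, and suppose that either
    \begin{itemize}
        \item[(i)] $\theta$ is $\xi$ or the standard deviation, and $\kappa_n=\sqrt{n/(n-16)}$; or
        \item[(ii)] $\theta(Q)=\|X-\E X\|_\psi$ with $\psi(x)\geq x^2$, and $\kappa_n=1+8/(\psi^{-1}(1)\sqrt{n-16})$.
    \end{itemize}
    Then, for every monotone loss $f$,
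    \begin{align*}
        \sup_P\;\E_Pf\big(\X,\kappa_n\theta(P_\X)\big)\;\leq\;400\,\sup_{Q\in\cP}\E_Qf\big(\X,\theta(Q)\big).
    \end{align*}
\end{theorem}

Case (ii) includes $\psi_\gamma$ for $\gamma\in[1,2]$.
Case (i) says in particular that every shift invariant inequality that assumes only a known variance can be studentized.
In the rest of this section, $\kappa_n=\sqrt{n/(n-16)}$ and $\widehat\xi(x)=\xi(P_x)$.
\citet{Liu2026} prove consistency of a version of $\widehat\xi$ in which the range of $\lambda$ is truncated.
We need the untruncated version.

\begin{proposition}\label{prop:LLN}
    If $\xi(P)<\infty$, then $\widehat\xi(\X)\to\xi(P)$ almost surely.
\end{proposition}

\begin{example}[Contrasts]
    If $\sum_i a_i=0$ and $\sum_i a_i^2=1$, then every real iid sample satisfies
    \begin{align*}
        \PP\left(\sum_{i=1}^na_iX_i>t\,\kappa_n\widehat\xi(\X)\right)\leq400\,e^{-t^2/2},\qquad t>0.
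    \end{align*}
    For this linear statistic, one can also condition on the order statistics and apply the permanent bound of \citet{Bristiel2024}.
    That avoids the factor $400$, but replaces $\kappa_n^2=1+O(1/n)$ by $n\log n/\log n!\approx1+1/\log n$.
\end{example}

Next, consider the regression model $Y=\mu+\epsilon\in\R^n$ with iid errors $\epsilon_i$.
Suppose that
\begin{align}
    \PP_Q\big(T(\X)>\xi(Q)\big)\leq\alpha\qquad\text{for all } Q\in\cP, \label{eqn:oracle-xi}
\end{align}
for some $\alpha\in(0,1)$.
By Theorem \ref{thm:centered}, the set $\{\mu': T(Y-\mu')\leq\kappa_n\widehat\xi(Y-\mu')\}$ covers $\mu$ with probability at least $1-400\alpha$, for any signal and any error distribution.
In a linear model, the errors can moreover be replaced by residuals.
Let $\mu$ belong to a known subspace that contains the constant vectors.
Let $H$ be the orthogonal projection onto this subspace, and $h=\max_iH_{ii}$ the maximal leverage.
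Define
\begin{align*}
    \widehat\xi_{\textsc{lm}}=\frac{\widehat\xi(Y-HY)}{\sqrt{1-16/n}-\sqrt{2h\log(2n/\alpha)}}.
\end{align*}

\begin{theorem}\label{thm:LM}
    Suppose that \eqref{eqn:oracle-xi} holds, $n>16$, and the denominator above is positive.
    Then, for every error distribution $P$,
    \begin{align*}
        \PP_P\big(T(\epsilon)>\widehat\xi_{\textsc{lm}}\big)\leq800\,\alpha.
    \end{align*}
    If $\xi(P)<\infty$, $\alpha$ is fixed and $h\log n\to0$, then $\widehat\xi_{\textsc{lm}}\to\xi(P)$ in probability.
\end{theorem}

The errors of the least squares slopes are contrasts in $\epsilon$.
For $d$ covariates with centered design matrix $Z$ of full rank, a union bound thus gives the simultaneous confidence intervals
\begin{align*}
    \widehat\beta_j\pm\widehat\xi_{\textsc{lm}}\sqrt{2\,[(Z^TZ)^{-1}]_{jj}\log(2d/\alpha)},\qquad j=1,\ldots,d.
\end{align*}
Their coverage is at least $1-800\alpha$ under any iid errors.
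For exact permutation tests of the coefficients in this model, see \citet{Lei2021}.

\begin{example}[Multiscale testing]
    \citet{Duembgen2001} compare the standardized sum over each interval $I\subset\{1,\ldots,n\}$ with $\sqrt{2\log(en/|I|)}$ plus a constant.
    For non-Gaussian errors, \citet[Prop.~3.2]{Koehne2025} show that this penalty must be scaled according to the unknown sub-Gaussian bound, and they regard the resulting rule as infeasible.
    Theorem \ref{thm:centered} makes it feasible.
    For $q>0$, let
    \begin{align*}
        T_q(x)=\max_I\frac{\left|\sum_{i\in I}(x_i-\bar x)\right|}{\sqrt{|I|}\left(\sqrt{2\log(en/|I|)}+q\right)},
    \end{align*}
    and reject the hypothesis of a constant signal if $T_q(Y)>\kappa_n\widehat\xi(Y)$.
\end{example}

\begin{proposition}\label{prop:scan}
    For every $\alpha\in(0,1)$, there is a $q$ depending only on $\alpha$ such that this test has level $\alpha$ for all $n>16$ and all error distributions $P$.
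    Suppose that $\xi(P)<\infty$ and $\mu_i=c+m_n\ind(i\in I_n)$, where the interval $I_n$ has length $l_n\to\infty$ with $l_n/n\to0$.
    Then the power tends to one if
    \begin{align*}
        \liminf_{n\to\infty}\frac{m_n^2\,l_n}{2\log(n/l_n)}>\xi(P)^2.
    \end{align*}
\end{proposition}

For Gaussian errors, this is the optimal detection boundary with known variance \citep{Duembgen2001,Chan2013}.
Distribution-free scans can also be built from permutations or ranks \citep{Arias2018}.
Here, the only input for validity is the classical argument for a known variance proxy.

\section*{Proofs}

By monotone convergence, we may assume that all losses are bounded.
We write $Q(g)=\int g\,dQ$, and $\KL$ for the Kullback--Leibler divergence.

\subsection*{Proof: Plug-in principle (Theorem \ref{thm:main} and Theorem \ref{thm:dyadic})}

We first pass to a distribution that maximizes the expected loss.
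There, Chernoff bounds hold relative to the expected loss, which is why no additive error appears.

\begin{lemma}[Extremal distribution]\label{lem:extremal}
    Let $b:\cX^n\to[0,\infty)$ be bounded, and $0\leq c<\sup_P\E_Pb(\X)$.
    Then there is an $R\in\cP$, with support $S$, such that $\Lambda=\E_Rb(\X)>c$ and
    \begin{align}
        \E_Q\Big[b(\X)\prod_{i=1}^ng(X_i)\Big]\leq\Lambda\,Q(g)^n \label{eqn:product}
    \end{align}
    for all distributions $Q$ on $S$ and all $g:S\to[0,\infty)$.
\end{lemma}

\begin{proof}
    Take $P$ with $\E_Pb>c$, and let $P_N$ be the empirical distribution of $N\geq n$ independent draws from $P$.
    Keeping only tuples of distinct indices, we see that the random variable $\E_{P_N}b$ has mean at least $N^{-n}N(N-1)\cdots(N-n+1)\,\E_Pb$.
    This exceeds $c$ for large $N$, so $\E_{P'}b>c$ for some $P'\in\cP$.
    Let $R$ maximize the polynomial $Q\mapsto\E_Qb$ among the distributions on the support of $P'$.
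    Then \eqref{eqn:product} follows by comparing $R$ with the distribution $g\,dQ/Q(g)$, the case $Q(g)=0$ being trivial.
\end{proof}

The next lemma is the core of the argument.

\begin{lemma}[Convex hulls]\label{lem:hull}
    In the situation of Lemma \ref{lem:extremal}, let $B=\{x\in S^n:b(x)>0\}$, and let $\tau:S^n\to\R$ be arbitrary.
    Then there exist $s\in\tau(B)$ and
    \begin{align*}
        Q\in\conv\{P_x:x\in B,\ \tau(x)\leq s\}\qquad\text{with}\qquad\E_Q\big[b(\X)\,\ind(\tau(\X)\geq s)\big]\geq\frac{\Lambda}{200}.
    \end{align*}
\end{lemma}

We use the following property of information projections \citep[Thm.~2.2]{Csiszar1975}, in the manner of \citet{Csiszar1984}.
Let $R'$ have support $S$, and let $Q$ minimize $\KL(\cdot\|R')$ on a compact convex set $C$ of distributions on $S$.
Then $\KL(Q'\|R')\geq\KL(Q'\|Q)+\KL(Q\|R')$ for all $Q'\in C$.
With $g=dQ/dR'$, this reads
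\begin{align}
    Q'(\log g)\geq\KL(Q\|R'),\qquad Q'\in C. \label{eqn:projection}
\end{align}
Taking $Q'=P_x$ gives
\begin{align}
    \prod_{i=1}^ng(x_i)\geq\exp\big(n\KL(Q\|R')\big)\qquad\text{if } P_x\in C. \label{eqn:likelihood}
\end{align}
A projection of $R$ itself could delete exactly those rare points that make $\tau$ large.
To prevent this, we add a small atom to $R$, at the point where it makes the projection most costly.

\begin{proof}[Proof of Lemma \ref{lem:hull}]
    \textit{Step 1: Adding an atom.}
    For $y\in S$, expand
    \begin{align*}
        \E_{(1-p)R+p\delta_y}\,b=\sum_{k=0}^n\binom nkp^k(1-p)^{n-k}\beta_k,
    \end{align*}
    where the $\beta_k\geq0$ do not depend on $p$, and $\beta_0=\Lambda$.
    Since $R(\{y\})>0$, the mixture is a distribution on $S$ for all $p$ in a two-sided neighborhood of zero.
    By maximality of $R$, the derivative $n(\beta_1-\beta_0)$ at $p=0$ vanishes.
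    (This is the first-order condition known from hypergraph Lagrangians, see \citealp{Frankl1984}.)
    Now fix $p=1/(4n)$ and $R_y=(1-p)R+p\delta_y$.
    Keeping the terms $k=0,1$ yields
    \begin{align}
        \E_{R_y}b\geq\Lambda\left(1-\tbinom n2p^2\right)\geq\tfrac{31}{32}\Lambda\qquad\text{for all } y\in S. \label{eqn:atom}
    \end{align}

    \textit{Step 2: Choice of $s$ and $Q$.}
    Let $s_1<\ldots<s_J$ be the values of $\tau$ on $B$, and let $C_j=\conv\{P_x:x\in B,\ \tau(x)\leq s_j\}$.
    For a nonempty compact convex set $C$ of distributions on $S$, define
    \begin{align*}
        d_y(C)=\min_{Q'\in C}n\KL(Q'\|R_y),\qquad d(C)=\max_{y\in S}d_y(C).
    \end{align*}
    As $C_J$ contains $P_x$ for all $x\in B$, the bounds \eqref{eqn:atom}, \eqref{eqn:likelihood} and \eqref{eqn:product} give $\frac{31}{32}\Lambda\exp(d_y(C_J))\leq\Lambda$ for every $y$.
    Thus $d(C_J)\leq\log\frac{32}{31}<\frac1{10}$.

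    Let $j$ be the smallest index with $d(C_j)\leq\frac1{10}$, and set $s=s_j$.
    If $j=1$, let $C=C_1$.
    If $j>1$, consider the compact convex sets $(1-w)C_{j-1}+wC_j$ for $w\in[0,1]$, which lie between $C_{j-1}$ and $C_j$.
    The value of $d$ on these sets is continuous in $w$, since each $\KL(\cdot\|R_y)$ is uniformly continuous on the simplex.
    So we may let $C$ be one of them with $d(C)=\frac1{10}$.

    In both cases, choose $y$ with $d_y(C)=d(C)$, and let $Q\in C\subset C_j$ attain $d_y(C)$.
    Write $g=dQ/dR_y$, $L(x)=\prod_ig(x_i)$, and $\ell=e^{1/10}$.
    If $x\in B$ and $\tau(x)<s$, then $j>1$ and $P_x\in C$, so that $L(x)\geq\ell$ by \eqref{eqn:likelihood}.
    Therefore,
    \begin{align}
        \E_Q\big[b\,\ind(\tau\geq s)\big]\geq\E_{R_y}\big[b\,L\,\ind(L<\ell)\big]. \label{eqn:target}
    \end{align}

    \textit{Step 3: The density is bounded from below.}
    Let $z\in S$ and $Q'\in C$.
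    Jensen's inequality and \eqref{eqn:projection} give
    \begin{align*}
        n\KL(Q'\|R_z)\geq nQ'(\log g)-n\log R_z(g)\geq d_y(C)-n\log R_z(g).
    \end{align*}
    Minimize over $Q'$ and use $d_z(C)\leq d_y(C)$.
    This shows that $R_z(g)\geq1=R_y(g)$, which means $g(z)\geq g(y)$.
    Thus $g$ is minimal at the added atom.
    With $\phi(u)=u\log u-u+1\geq0$, we also have
    \begin{align*}
        \tfrac1{10}\geq n\KL(Q\|R_y)=nR_y(\phi(g))\geq np\,\phi(g(y))=\tfrac14\phi(g(y)).
    \end{align*}
    The function $\phi$ decreases on $[0,1]$, and $\phi(\frac14)=\frac34-\frac12\log2>0.403$.
    Hence $g\geq\frac14$ on all of $S$.

    \textit{Step 4: Change of measure.}
    We claim that $\zeta(u)=5.6\,\phi(u)-(1-u)^2/u$ is nonnegative for $u\geq\frac14$.
    Indeed, $\zeta''(u)=(5.6u^2-2)/u^3$ changes sign once, at some $u_0\in(\frac14,1)$.
    On $[u_0,\infty)$, the claim follows from convexity and $\zeta(1)=\zeta'(1)=0$.
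    On $[\frac14,u_0]$, it follows from concavity and $\zeta(\frac14)>5.6\cdot0.403-2.25>0$.
    Consequently,
    \begin{align*}
        R_y(1/g)=1+R_y\big((1-g)^2/g\big)\leq1+5.6\,R_y(\phi(g))\leq1+0.56/n.
    \end{align*}
    Let $\omega$ be the measure on $S^n$ with density $b/\Lambda$ with respect to $R_y^{\otimes n}$.
    By \eqref{eqn:atom} and \eqref{eqn:product},
    \begin{align*}
        \omega(1)\geq\tfrac{31}{32},\qquad\omega(L)\leq1,\qquad\omega(1/L)\leq e^{0.56}.
    \end{align*}
    It follows that
    \begin{align*}
        \omega\big((\ell-L)\ind(L<\ell)\big)&\geq\omega(\ell-L)\geq\tfrac{31}{32}e^{0.1}-1>0.07063,\\
        \omega\big((\ell-L)^2/L\big)&\leq e^{0.76}-\tfrac{31}{16}e^{0.1}+1<0.9971.
    \end{align*}
    By the Cauchy--Schwarz inequality, $\omega(L\,\ind(L<\ell))\geq0.07063^2/0.9971>1/200$.
    In view of \eqref{eqn:target}, this proves the lemma.
\end{proof}

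\begin{proof}[Proof of Theorem \ref{thm:main}]
    Let $\tau(x)=\theta(P_x)$ and $b(x)=f(x,\tau(x))$.
    We may assume that $\sup_P\E_Pb>0$.
    For $0\leq c<\sup_P\E_Pb$, take $s$ and $Q$ from Lemma \ref{lem:hull}.
    Quasi-convexity gives $\theta(Q)\leq s$, so $f(x,\theta(Q))\geq b(x)$ whenever $\tau(x)\geq s$.
    Hence $\E_Qf(\X,\theta(Q))\geq\Lambda/200>c/200$, and we let $c$ increase to the supremum.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dyadic}]
    Apply both lemmas with $\tau=\widehat\sigma^{\,*}_\psi$ and $b(x)=f(x,\tau(x))$.
    Then $\sigma_\psi(Q)\leq s$, and it suffices to show that $\Lambda\leq820\alpha$.
    If $s=0$, then $Q=\delta_0$ and $\Lambda/200\leq\E_Qf(\X,0)\leq\alpha$.

    If $s>0$, let $w=\psi(|\cdot|/s)/n$.
    Every $x$ with $\tau(x)\leq s$ satisfies $\sum_iw(x_i)\leq1$.
    Hence $w\leq1$ on the support of $Q$, and $Q(w)\leq1/n$.
    If $\tau(x)>8s$, then $\sigma_\psi(P_x)>8s$ because $8s$ is a grid point, and convexity of $\psi$ gives $\sum_iw(x_i)>8$.
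    Apply \eqref{eqn:product} with $g=8^w$, which is at most $1+7w$ on the support of $Q$, to obtain
    \begin{align*}
        \E_Q\big[b\,\ind(\tau>8s)\big]\leq8^{-8}e^7\Lambda<10^{-4}\Lambda.
    \end{align*}
    Therefore,
    \begin{align*}
        0.0049\,\Lambda\leq\E_Q\big[b\,\ind(s\leq\tau\leq8s)\big]\leq\sum_{k=0}^3\E_Qf(\X,2^ks)\leq4\alpha,
    \end{align*}
    and $4/0.0049<820$.
\end{proof}

\subsection*{Proof: Optimal factor (Theorem \ref{thm:upper} and Theorem \ref{thm:lower})}

As in \citet{Vovk2025}, the constant arises because an event of probability $1/n$ occurs exactly once in $n$ trials with probability $1/e_n$.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
    Averaging $f$ over permutations of the sample changes neither side, so we may assume that $b(x)=f(x,\widehat\sigma_{\psi,t}(x))$ is symmetric.
    Take $c$, $R$ and $S$ as in Lemma \ref{lem:extremal}.
    Among all pairs of a point $y\in S$ and a distribution $R'$ on $\{z\in S:|z|\leq|y|\}$, choose one that maximizes
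    \begin{align*}
        \Lambda'=\E_{R'}\,b(y,X_2,\ldots,X_n).
    \end{align*}
    Then $\Lambda'\geq\E_Rb>c$.
    To see this, order a sample from $R$ by norm, breaking ties with independent uniform labels.
    Given the largest observation and its label, the other observations are iid and have at most its norm.
    Maximality of $R'$ also implies, as in Lemma \ref{lem:extremal}, that
    \begin{align}
        \E_{R'}\Big[b(y,X_2,\ldots,X_n)\prod_{i=2}^ng(X_i)\Big]\leq\Lambda'\,R'(g)^{n-1},\qquad g\geq0. \label{eqn:product2}
    \end{align}

    Let $Q=(1-\frac1n)R'+\frac1n\delta_y$ and $\sigma=\sigma_\psi(Q)$, and write $\X'=(y,X_2,\ldots,X_n)$.
    We claim that
    \begin{align}
        \E_{R'}\big[b(\X')\,\ind(\widehat\sigma_{\psi,t}(\X')<\sigma)\big]\leq e^{-t}\Lambda'. \label{eqn:lowertail}
    \end{align}
    This is trivial if $\sigma=0$.
    Otherwise, let $w=\psi(|\cdot|/\sigma)$ and $M=w(y)$.
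    By continuity of $\psi$, we have $Q(w)=1$, that is, $M+(n-1)R'(w)=n$.
    Since $0\leq w\leq M$ on the support of $R'$, it follows that $M\geq 1$ and $(n-1)R'(w^2)\leq nM$.
    On the event in \eqref{eqn:lowertail}, we have $M+\sum_{i\geq2}w(X_i)+\sqrt{2tnM}\leq n$, or equivalently
    \begin{align*}
        \sum_{i=2}^n\big(R'(w)-w(X_i)\big)\geq\sqrt{2tnM}.
    \end{align*}
    For $\lambda>0$, take $g=\exp(\lambda(R'(w)-w))$.
    As $e^{-u}\leq1-u+u^2/2$ for $u\geq0$, we have $R'(g)\leq\exp(\lambda^2R'(w^2)/2)$.
    By \eqref{eqn:product2}, the left side of \eqref{eqn:lowertail} is at most $\Lambda'\exp(-\lambda\sqrt{2tnM}+\lambda^2nM/2)$.
    The choice $\lambda=\sqrt{2t/(nM)}$ proves the claim.

    A sample from $Q$ uses the component $\delta_y$ exactly once with probability $1/e_n$.
    By monotonicity of $f$, symmetry, and \eqref{eqn:lowertail},
    \begin{align*}
        \E_Qf(\X,\sigma)\geq\E_Q\big[b\,\ind(\widehat\sigma_{\psi,t}\geq\sigma)\big]\geq\frac{1-e^{-t}}{e_n}\Lambda'>\frac{1-e^{-t}}{e_n}\,c.
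    \end{align*}
    This establishes the inequality.
    The statement for $t\geq\log(2n)$ follows from
    \begin{align*}
        \log e_n=1-\sum_{k\geq1}\frac{n^{-k}}{k(k+1)}\leq1-\sum_{k\geq1}\frac{n^{-k}}{k2^k}=1+\log\left(1-\tfrac1{2n}\right).
    \end{align*}

    Finally, let $\sigma>\sigma_\psi(P)$.
    By convexity, the variables $\psi(|X_i|/\sigma)$ have mean less than one.
    Being iid and integrable, they have a maximum of order $o(n)$ almost surely.
    Thus $\widehat\sigma_{\psi,t}\leq\sigma$ eventually.
    On the other hand, $\widehat\sigma_{\psi,t}\geq\widehat\sigma_\psi$, and $\widehat\sigma_\psi\to\sigma_\psi(P)$ almost surely by \citet[Thm.~2.1]{Mies2025}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
    Fix $N\geq n$.
    Starting from $a_1=1$, choose strictly increasing sequences $a_1,\ldots,a_N$ and $h_1,\ldots,h_N$ alternately, such that
    \begin{align*}
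        h_j>\max\big\{\widetilde\sigma(x):x\in\{a_1,\ldots,a_j\}^n\big\},\qquad\psi(a_{j+1}/h_j)\geq N.
    \end{align*}
    Let $T(x)=h_j$ if the $x_i$ are distinct elements of $\{a_1,\ldots,a_N\}$ with maximum $a_j$, and $T(x)=0$ otherwise.
    If $P$ is uniform on these $N$ points, then $\PP_P(T>\widetilde\sigma)\geq1-\binom n2/N$.

    Now let $Q$ be arbitrary.
    If $\sigma_\psi(Q)\geq h_N$, then $T>\sigma_\psi(Q)$ is impossible.
    Otherwise, let $j$ be the smallest index with $h_j>\sigma_\psi(Q)$.
    The event $T>\sigma_\psi(Q)$ requires that $a_j$ is observed exactly once, or that some $a_k$ with $k>j$ is observed.
    The first has probability at most $\max_pnp(1-p)^{n-1}=1/e_n$.
    The second has probability at most $n/N$, by Markov's inequality and $\E_Q\psi(|X_1|/h_j)\leq1$.
    It remains to take $N$ large.
\end{proof}

\subsection*{Proof: Centered norms (Theorem \ref{thm:centered} and Proposition \ref{prop:LLN})}

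For $x\in\R^n$, write $v(x)=\frac1n\sum_i(x_i-\bar x)^2$.
We show that half of the expected loss comes from samples whose means are close to a common center.
The center is a joint M-functional of location and scale, in the spirit of \citet{Huber1964}.

\begin{lemma}[Common center]\label{lem:center}
    In the situation of Lemma \ref{lem:extremal}, with $\cX=\R$ and $n>16$, there is an $m\in\R$ such that the set
    $G=\{x:(n-16)(\bar x-m)^2\leq16\,v(x)\}$ satisfies $\E_R[b\,\ind_G]\geq\Lambda/2$.
\end{lemma}

\begin{proof}
    Let $\nu$ be the probability measure with density $b/\Lambda$ with respect to $R^{\otimes n}$.
    Note that $x\in G$ is equivalent to
    \begin{align}
        \Big|\sum_i(x_i-m)\Big|\leq4\Big(\sum_i(x_i-m)^2\Big)^{1/2}. \label{eqn:student}
    \end{align}
    For $u:S\to\R$, apply \eqref{eqn:product} with $Q=R$ and $g=\exp(\lambda(u-R(u)))$, $\lambda\in\R$.
    Equality holds at $\lambda=0$, so a comparison of the first two derivatives shows that
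    \begin{align}
        \E_\nu\sum_iu(x_i)=nR(u),\qquad\Var_\nu\Big(\sum_iu(x_i)\Big)\leq nR(u^2). \label{eqn:moments}
    \end{align}

    Suppose first that $nR(S\setminus\{m\})\leq8$ for some $m$.
    By \eqref{eqn:moments} and Markov's inequality, with $\nu$-probability at least $\frac12$ at most $16$ of the $x_i$ differ from $m$.
    Then \eqref{eqn:student} holds by the Cauchy--Schwarz inequality.

    Otherwise, let $\chi(z)=z/(1+|z|)$.
    For $r>0$, the equation $R(\chi((\cdot-m)/r))=0$ has a unique solution $m(r)$, which lies in the convex hull of $S$ and is continuous in $r$.
    The continuous function $V(r)=nR(\chi((\cdot-m(r))/r)^2)$ tends to zero as $r\to\infty$.
    Moreover, $\liminf_{r\to0}V(r)\geq8$, because at most one point of $S$ is closer to $m(r)$ than half the smallest gap of $S$.
    So we may fix $r$ with $V(r)=4$, and set $m=m(r)$.

    Let $z_i=(x_i-m)/r$, $A=\sum_i\chi(z_i)$ and $U=\sum_i\chi(z_i)^2$.
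    By \eqref{eqn:moments} and $\chi^4\leq\chi^2$, we have $\E_\nu[A^2+(U-4)^2]\leq8$.
    With $\nu$-probability at least $\frac12$, therefore, $A^2+(U-4)^2\leq16$.
    On this event, $U\leq8$ and $A^2\leq U(8-U)$.
    Since $z_i=\chi(z_i)+|z_i|\chi(z_i)$ and $U\leq\|z\|_2^2$, we obtain
    \begin{align*}
        \Big|\sum_iz_i\Big|\leq|A|+\sqrt U\,\|z\|_2\leq\big(\sqrt{8-U}+\sqrt U\big)\|z\|_2\leq4\|z\|_2,
    \end{align*}
    which is \eqref{eqn:student}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:centered}]
    Let $\tau(x)=\theta(P_x)$, $b(x)=f(x,\kappa_n\tau(x))$, and $0\leq c<\sup_P\E_Pb$.
    Lemma \ref{lem:center} provides $m$ and $G$ with $\sup_P\E_P[b\,\ind_G]>c/2$.
    Apply Lemmas \ref{lem:extremal} and \ref{lem:hull} to $b\,\ind_G$.
    This yields $s\geq0$ and a finite mixture $Q$ of distributions $P_x$ with $x\in G$ and $\tau(x)\leq s$, such that
    \begin{align*}
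        \E_Q\big[b\,\ind(\tau\geq s)\big]>c/400.
    \end{align*}
    By monotonicity of $f$, it remains to show that $\theta(Q)\leq\kappa_ns$.

    Generate $W\sim Q$ by first drawing $x$ according to the mixture weights, and then $W\sim P_x$.
    Let $M=\bar x$ be the conditional mean.
    In all cases $v(x)\leq\tau(x)^2$, so the definition of $G$ gives $|M-m|\leq\eta=4s/\sqrt{n-16}$.
    For $\theta=\xi$, Hoeffding's lemma yields
    \begin{align*}
        \E e^{\lambda(W-\E W)}\leq e^{\lambda^2s^2/2}\,\E e^{\lambda(M-\E M)}\leq e^{\lambda^2(s^2+\eta^2)/2},
    \end{align*}
    and $s^2+\eta^2=\kappa_n^2s^2$.
    For the standard deviation, we have $\Var(W)\leq s^2+\Var(M)\leq s^2+\eta^2$.
    In case (ii),
    \begin{align*}
        \|W-\E W\|_\psi\leq\|W-M\|_\psi+\|M-\E M\|_\psi\leq s+2\eta/\psi^{-1}(1)=\kappa_ns,
    \end{align*}
    which completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:LLN}]
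    Assume that $\E X_1=0$.
    Let $\Gamma_n(\lambda)=\log\frac1n\sum_ie^{\lambda(X_i-\bar X)}$ and $\Gamma(\lambda)=\log\E e^{\lambda X_1}$.
    Then $\widehat\xi(\X)^2$ is the supremum over $\lambda\neq0$ of
    \begin{align*}
        2\Gamma_n(\lambda)/\lambda^2=2\int_0^1(1-u)\,\Gamma_n''(u\lambda)\,du,
    \end{align*}
    and $\xi(P)^2$ is the same supremum for $\Gamma$.
    By the uniform law of large numbers, $\Gamma_n''\to\Gamma''$ locally uniformly, almost surely.
    So the suprema over $|\lambda|\leq a$ converge for every $a>0$, and in particular $\liminf\widehat\xi(\X)\geq\xi(P)$.

    For $s>\xi(P)$, the averages $D_n=\frac1n\sum_i\exp(X_i^2/(2s^2))\geq1$ converge almost surely to a finite limit.
    Since $\lambda x\leq\lambda^2s^2/2+x^2/(2s^2)$,
    \begin{align*}
        \sup_{|\lambda|>a}2\Gamma_n(\lambda)/\lambda^2\leq s^2+2|\bar X|/a+2\log(D_n)/a^2.
    \end{align*}
    Let $n\to\infty$, then $a\to\infty$, and finally $s\downarrow\xi(P)$.
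\end{proof}

\subsection*{Proof: Regression models (Theorem \ref{thm:LM} and Proposition \ref{prop:scan})}

By H\"older's inequality, $\widehat\xi$ is a seminorm on $\R^n$.
It vanishes on constant vectors, and $\widehat\xi(x)\leq\max_i|x_i|$ by Hoeffding's lemma.

\begin{proof}[Proof of Theorem \ref{thm:LM}]
    Let $\rho=\sqrt{2h\log(2n/\alpha)}$ and $D(x)=\max_i|(Hx)_i-\bar x|$.
    The weights of the linear form $(Hx)_i-\bar x$ sum to zero, and their squared norm is $H_{ii}-1/n\leq h$.
    Hence $\PP_Q(D>\rho\,\xi(Q))\leq2n\exp(-\rho^2/(2h))=\alpha$ for all $Q$.
    Apply Theorem \ref{thm:centered} to the statistic $\max(T,D/\rho)$.
    With probability at least $1-800\alpha$, both $T(\epsilon)$ and $D(\epsilon)/\rho$ are at most $\kappa_n\widehat\xi(\epsilon)$.
    Moreover, $Y-HY=\epsilon-H\epsilon$ implies
    \begin{align}
        \big|\widehat\xi(\epsilon)-\widehat\xi(Y-HY)\big|\leq\widehat\xi(H\epsilon)\leq D(\epsilon). \label{eqn:residual}
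    \end{align}
    On the above event, we get $(\kappa_n^{-1}-\rho)\,\kappa_n\widehat\xi(\epsilon)\leq\widehat\xi(Y-HY)$, and so $T(\epsilon)\leq\widehat\xi_{\textsc{lm}}$.
    If $\xi(P)<\infty$, then $D(\epsilon)=O_P(\sqrt{h\log n})$, and consistency follows from \eqref{eqn:residual} and Proposition \ref{prop:LLN}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:scan}]
    For the level, it suffices by Theorem \ref{thm:centered} to verify \eqref{eqn:oracle-xi} for $T_q$, with $\alpha/400$ in place of $\alpha$.
    This bound goes back to \citet[Thm.~6.1]{Duembgen2001}, and we include a short derivation.
    The case $\xi(Q)=0$ is trivial, so assume that $Q$ is centered with $\xi(Q)=1$.
    Let $\Sigma_j=X_1+\ldots+X_j$ and $u>0$.

    For $k\geq1$, consider the intervals $I$ with $\lfloor\log(en/|I|)\rfloor=k$.
    Let $g_k=\lceil ne^{-k}/k^2\rceil$, so that $g_k-1\leq|I|/k^2$ and $|I|\leq ek^2g_k$.
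    Write $I=(i,j]$ with integers $0\leq i<j\leq n$, and round $i,j$ down to multiples $i',j'$ of $g_k$.
    There are at most $2k^2e^k$ such multiples, and at most $10k^4e^k$ pairs $(i',j')$ arise.
    Let $\rho_k=k+6\log k+u$.
    By the Chernoff bound and Doob's maximal inequality, each of the statements
    \begin{align*}
        |\Sigma_{j'}-\Sigma_{i'}|\leq\sqrt{2\rho_k(j'-i')},\qquad\max_{0\leq r<g_k}|\Sigma_{(i'+r)\wedge n}-\Sigma_{i'}|\leq\sqrt{2\rho_k(g_k-1)}
    \end{align*}
    fails with probability at most $2e^{-\rho_k}$.
    Require the first for all these pairs and the second for all multiples of $g_k$, for every $k$, together with $|\Sigma_n|\leq\sqrt{2un}$.
    The total failure probability is at most $(24\sum_kk^{-2}+2)e^{-u}\leq42e^{-u}$.
    If nothing fails, then
    \begin{align*}
        |I|^{-1/2}\Big|\sum_{r\in I}(X_r-\bar X)\Big|\leq\left(1+\tfrac3k\right)\sqrt{2\rho_k}+\sqrt{2u}\leq\sqrt{2\log(en/|I|)}+q,
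    \end{align*}
    where $q=\sqrt{2u}+\sup_k\{(1+3/k)\sqrt{2\rho_k}-\sqrt{2k}\}<\infty$.
    Choose $u$ such that $42e^{-u}=\alpha/400$.

    For the power, let $r_n=|m_n|\sqrt{l_n/(2\log(n/l_n))}$.
    The interval $I_n$ alone gives $T_q(Y)\geq(1-o(1))\,r_n-o_P(1)$.
    The inequality of \citet{Kearns1998}, proved in \citet{Berend2013}, bounds the variance proxy of a Bernoulli distribution with parameter $p<\frac12$ by $(1-2p)/\{2\log((1-p)/p)\}$.
    With $p=l_n/n$, this yields $\widehat\xi(\mu)\leq(1+o(1))\,r_n/\sqrt{l_n}=o(r_n)$.
    By the triangle inequality and Proposition \ref{prop:LLN},
    \begin{align*}
        T_q(Y)-\kappa_n\widehat\xi(Y)\geq(1-o(1))\,r_n-\xi(P)-o_P(1).
    \end{align*}
    Since $\liminf r_n>\xi(P)$, this is positive with probability tending to one.
\end{proof}

\end{document}
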